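\documentclass[reqno]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,enumerate}
\usepackage[left=1.4in, right=1.4in, top=.9in, bottom=.9in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand\veb{\ve b}
\newcommand\vecc{\ve c}
\newcommand\ved{\ve d}
\newcommand\veg{\ve g}
\newcommand\ves{\ve s}
\newcommand\vex{\ve x}
\newcommand\vey{\ve y}
\newcommand\vez{\ve z}
\newcommand{\eoproof}{\hspace*{\fill} $\square$ \vspace{5pt}}

\begin{document}

\title{An extended formulation on which steepest-descent augmentation takes polynomially many steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Steepest-descent augmentation solves a linear program through a single auxiliary program in which only variable bounds change. The known general bounds on its number of steps are exponential in the input size. We show that a change of formulation is enough to make this number polynomial. Consider a linear program over a pointed polyhedron with $m$ inequalities, integer constraint matrices, and an integer objective. We write down an extended formulation of polynomial size on which the unchanged scheme, started at a canonical lift of any feasible point, finds an exact optimum or an unbounded direction in $O(m^2\log^2(m\kappa))$ steps. Here $\kappa$ is at most the largest subdeterminant of the constraint matrix with the objective appended. The matrices of the formulation depend on the objective but not on the right-hand sides, which may be arbitrary reals. The bound holds for every choice among the steepest directions.
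\end{abstract}

\section{Introduction}

We study the linear program $LP=\min\{\vecc^T\vex\colon \vex\in P\}$ over a polyhedron
\begin{align*}
P=\{\vex\in\R^n\colon A\vex=\veb,\ B\vex\le\ved\}.
\end{align*}
Throughout, $A\in\mathbb Z^{m_A\times n}$, $B\in\mathbb Z^{m\times n}$ with $m\ge1$, and $\vecc\in\mathbb Z^n$, while $\veb$ and $\ved$ are real. We assume that $P$ is pointed, i.e., $\ker(A)\cap\ker(B)=\{\ve0\}$. The following directions are the basis of augmentation schemes for $LP$ \cite{bfh,r}.

\begin{definition}[Circuits]
A \textit{circuit} of $P$ is a nonzero vector $\veg\in\ker(A)$ with coprime integer entries such that no nonzero $\vey\in\ker(A)$ satisfies $\mathrm{supp}(B\vey)\subsetneq\mathrm{supp}(B\veg)$. The set of all circuits is denoted $\mathcal C(A,B)$.
\end{definition}

The \textit{steepest-descent} scheme \cite{bv-model,dhl} repeatedly takes a maximal step along a feasible direction $\vey$ that minimizes $\vecc^T\vey/\|B\vey\|_1$. Borgwardt and Viss \cite{bv} implement it through one dynamic linear program, which does not involve $\veb$ or $\ved$ and changes only in its variable bounds. They also show that any optimal solution of this program may be used, whether or not it corresponds to a circuit. In their experiments, warm-starts make the individual steps cheap, but a quick initial decrease of the objective is followed by a long tail of further steps.

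Polynomial bounds on the number of steps are known for special classes, such as totally unimodular matrices \cite{bv-model,dhl}; see also \cite{dks} for $0/1$ polytopes. In general, the best bound we are aware of is that of Ekbatani, Natura, and V\'egh \cite{env}. For programs in standard form it is $O(m^3\kappa_0\log(m\kappa_0))$, where the \textit{circuit imbalance} $\kappa_0$ is the largest ratio between the absolute values of two nonzero entries of a circuit. This quantity can be exponential in the input size.

Other schemes do better because they adapt the auxiliary program to the current solution. Minimum-ratio canceling weights each constraint by its inverse slack and converges linearly \cite{ms}. Combined with further types of steps, it yields $O(m^3\log(m\kappa_0))$ augmentations \cite{dknv}, as well as a bound in terms of straight line complexity \cite{dkk}. When the optimal vertex is known, even a strongly polynomial circuit walk can be constructed \cite{n}. Strongly polynomial algorithms for linear programming, based on quite different principles, have also been announced recently; see \cite{ltf}. None of these results applies to a scheme with one fixed norm and one fixed auxiliary program.

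In this paper, we leave the algorithm of \cite{bv} as it is and change its input. We construct a polyhedron $Q$ of polynomial size that projects onto $P$. From a canonical lift of any feasible solution, steepest descent on $Q$ with the original objective solves $LP$ exactly in $O(m^2\log^2(m\kappa))$ steps. It reaches relative error $\varepsilon\le 1/2$ in $O(m\log(m\kappa)\log(1/\varepsilon))$ steps. The parameter $\kappa$ is the circuit imbalance with the objective counted as one more entry, so $\log\kappa$ is polynomial in the input size. The construction copies $A$, $B$, and $\vecc$ into a fixed pattern and solves no linear program. Its matrices do not depend on the right-hand sides or the starting point, so one dynamic model serves all of these.

The main idea is that the $1$-norm can be made to forbid backward motion. If the sum of some nonnegative variables is tied to the decrease in the objective, then the steepest directions are those in which none of these variables decreases. Such variables record the history of the walk. Through their upper bounds, this history determines the cost of approaching each facet of $P$.

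Extended formulations have been used before to obtain short walks. The rock extensions of Kaibel and Kukharenko \cite{kk} have linear diameter, and Black and Steiner \cite{bs} study how to find short paths in them. Our concern is the walk chosen by a prescribed greedy rule. Several ingredients of the analysis are borrowed. Prices that grow exponentially with the use of a capacity, and the potential argument that goes with them, come from routing and packing algorithms \cite{aap,gk}. Our exhausted layers are analogous to blocking flows \cite{d}. The passage from linear convergence to exact termination follows the pattern of the proximity and elimination arguments in \cite{dkk,dknv,n,t}.

In Section~\ref{sec:steepest} we define the scheme, state the main result (Theorem~\ref{thm:main}), and describe the effect of scaling inequalities. The formulation is given in Section~\ref{sec:formulation}. In Section~\ref{sec:steps} we prove linear convergence (Section~\ref{sec:progress}) and exact termination (Section~\ref{sec:termination}), and we discuss what the result does and does not provide for computations (Section~\ref{sec:discussion}).

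\section{Steepest-descent Augmentation}\label{sec:steepest}

We write $B_i$ for row $i$ of $B$, and $\alpha^+=\max\{\alpha,0\}$ and $\alpha^-=(-\alpha)^+$. The \textit{progress} of a direction $\vey$ is $p(\vey)=-\vecc^T\vey$, and $\vey$ is \textit{improving} if $p(\vey)>0$. It is \textit{strictly feasible} at $\vex\in P$ if $\vex+\alpha\vey\in P$ for some $\alpha>0$. The \textit{slack} of $\vex$ is $\ved-B\vex$. If $LP$ is bounded, the \textit{gap} of $\vex$ is $\vecc^T\vex$ minus the optimal value.

\begin{definition}[Steepest-descent Augmentation \cite{bv}]
Let $\vex\in P$ be non-optimal. A \textit{steepest-descent direction} at $\vex$ is a nonzero, strictly feasible $\vey$ that minimizes $\vecc^T\vey/\|B\vey\|_1$. A \textit{steepest-descent augmentation} replaces $\vex$ by $\vex+\alpha\vey$ for such a $\vey$ and the largest $\alpha$ that retains feasibility.
\end{definition}

Up to positive multiples, the steepest-descent directions are the minimizers of $\|B\vey\|_1$ over the strictly feasible directions with $p(\vey)=1$.

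We use the \textit{conformal sum} property \cite{r}: every $\vey\in\ker(A)$ is a sum of positive multiples $\veg_1,\dots,\veg_q$ of circuits such that each nonzero $B_i\veg_t$ has the same sign as $B_i\vey$. In particular, $|B_i\vey|=\sum_t|B_i\veg_t|$, and each $\veg_t$ is strictly feasible wherever $\vey$ is.

\begin{definition}[Imbalance Bound]
A positive integer $\kappa$ is an \textit{imbalance bound} for $(A,B,\vecc)$ if, for every $\veg\in\mathcal C(A,B)$, the absolute values of any two nonzero entries of the vector $(B\veg,\vecc^T\veg)$ have ratio at most $\kappa$.
\end{definition}

A circuit spans the kernel of $n-1$ linearly independent rows of $A$ and $B$. By Cramer's rule, $(B\veg,\vecc^T\veg)$ is therefore proportional to a vector of subdeterminants of the matrix formed by $A$, $B$, and $\vecc^T$. Any upper bound on their absolute values is an imbalance bound, and Hadamard's inequality provides one of polynomial encoding length. If $\veg$ is a positive multiple of an improving circuit, then
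\begin{align}\label{eq:imbalance}
|B_i\veg|\le\kappa\,p(\veg)\ \text{ for all } i,\qquad\text{and}\qquad p(\veg)\le\kappa\,|B_i\veg|\ \text{ whenever } B_i\veg\ne0 .
\end{align}

\begin{theorem}\label{thm:main}
Let $A,B,\vecc$ be integer with $\ker(A)\cap\ker(B)=\{\ve0\}$, let $\kappa$ be an imbalance bound, and set $\ell=\lceil\log_2(6m\kappa)\rceil$. From $(A,B,\vecc,\kappa)$ one can construct, in polynomial time, integer matrices $\hat A,\hat B$ with $O(m^2\ell^2+m\ell(n+m_A))$ rows and columns that have the following property.

For all real $\veb,\ved$ and every $\vex_0\in P$, there are explicit vectors $\hat\veb$ and $\hat\vex_0$, linear in $(\ved,\vex_0)$, such that
\begin{align*}
Q=\{\hat\vex\colon\hat A\hat\vex=\hat\veb,\ \hat B\hat\vex\le\ve0\}
\end{align*}
contains $\hat\vex_0$, and the projection to the first $n$ coordinates maps $Q$ onto $P$ and $\hat\vex_0$ to $\vex_0$. Every sequence of steepest-descent augmentations on $Q$ for the objective $(\vecc,\ve0)$ that starts at $\hat\vex_0$ satisfies the following.
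\begin{enumerate}[(i)]
\item If $LP$ is bounded, an optimal solution is reached within $41m^2\ell^2$ steps.
\item If $LP$ is bounded, then for each positive integer $t$ the gap is reduced to at most $2^{-t}$ times its initial value within $38m\ell t$ steps.
\item If $LP$ is unbounded, a direction of unbounded descent is found after at most $m$ steps.
\end{enumerate}
\end{theorem}

The proof takes up Sections~\ref{sec:formulation} and~\ref{sec:steps}. It begins with a general observation. Multiplying inequalities by positive numbers changes neither a polyhedron nor its circuits, but it does change the norm. This can be used to impose a list of priorities on the scheme.

\begin{lemma}\label{lem:lex}
Let $\ve w^1,\dots,\ve w^4\in\mathbb Z^m$ be nonnegative with a strictly positive sum, and let $N_h(\vey)=\sum_i w^h_i|B_i\vey|$. Let the positive integer $\Gamma$ bound $|p(\veg)|$ and $N_1(\veg),\dots,N_4(\veg)$ for all $\veg\in\mathcal C(A,B)$, and set $M=3\Gamma^3$. Multiply inequality $i$ by
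\begin{align*}
M^3w^1_i+M^2w^2_i+Mw^3_i+w^4_i .
\end{align*}
Then at any non-optimal point, every steepest-descent direction with $p(\vey)=1$ minimizes $\ve N(\vey)=(N_1(\vey),\dots,N_4(\vey))$ lexicographically over the strictly feasible directions with progress $1$.
\end{lemma}

\begin{proof}
Let $\ve m=(M^3,M^2,M,1)$, so that the new norm of $\vey$ is $\ve m^T\ve N(\vey)$. For an improving circuit $\veg$, set $\nu(\veg)=\ve N(\veg)/p(\veg)$. The entries of these vectors are fractions in $[0,\Gamma]$ with denominators at most $\Gamma$. Suppose that $\nu(\veg)$ is lexicographically larger than $\nu(\veg')$ and that they first differ in position $h$. Then
\begin{align*}
\ve m^T\nu(\veg)-\ve m^T\nu(\veg')\ \ge\ M^{4-h}\left(\frac1{\Gamma^2}-\frac{2\Gamma}{M}\right)\ >\ 0 .
\end{align*}
Let $\nu^*$ be the lexicographically smallest value of $\nu$ on the strictly feasible improving circuits. By the above, it is also the only such value that minimizes $\ve m^T\nu$.

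Now let $\vey$ be strictly feasible with $p(\vey)=1$, and write it as a conformal sum. The map $\ve N$ is additive on this sum. Each improving term contributes its progress times a value of $\nu$, and these progress values add up to at least $1$. Each remaining term contributes a nonzero, nonnegative vector. Hence $\ve N(\vey)$ is lexicographically at least $\nu^*$, and $\ve m^T\ve N(\vey)\ge\ve m^T\nu^*$. Equality in the latter requires that all terms are improving and have the value $\nu^*$, in which case $\ve N(\vey)=\nu^*$. A steepest-descent direction attains equality.
\eoproof
\end{proof}

\section{Extended Formulation}\label{sec:formulation}

We fix the parameters
\begin{align*}
\lambda=m\kappa,\qquad K=4\ell,\qquad R=8\ell+2,\qquad T=mR .
\end{align*}
Note that $\ell\ge3$ and $2^{2\ell}\ge36\lambda^2$. The formulation splits the displacement $\vex-\vex_0$ into $T$ \textit{layers} $\vez^1,\dots,\vez^T\in\R^n$ and keeps track of the slacks $\ves^0,\dots,\ves^T\in\R^m$ between them:
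\begin{align}\label{eq:link}
\vex=\vex_0+\sum_{j=1}^T\vez^j,\qquad \ves^0=\ved-B\vex_0,\qquad \ves^j=\ves^{j-1}-B\vez^j\quad(1\le j\le T).
\end{align}
Layer $j$ has further variables $u^j_i$, $v^j_{ik}$, $a^j_i$, $e^j_i$, $f^j$, and $r^j$, where $1\le i\le m$ and $0\le k\le K-1$. We call these its \textit{counters}. Each counter is constrained to be nonnegative, and we impose the equations
\begin{align}\tag{layer}\label{eq:layer}
\begin{split}
A\vez^j&=\ve0\\
\textstyle\sum_k v^j_{ik}-u^j_i&=B_i\vez^j\qquad\qquad\qquad\ \ \forall i\\
\textstyle\sum_{i,k}v^j_{ik}+\sum_i u^j_i+f^j&=\lambda\,(p(\vez^j)+r^j)\\
a^j_i+e^j_i&=12\lambda\,(p(\vez^j)+r^j)\qquad\forall i .
\end{split}
\end{align}
Layer $j$ is a \textit{closing} layer if $j\equiv2\pmod R$, and it is \textit{ordinary} otherwise. The \textit{capacities} of layer $j$ are the inequalities
\begin{align}
Kv^j_{ik}&\le s^{j-1}_i&&\forall i,k,\label{eq:capv}\\
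a^j_i&\le s^{j-1}_i&&\forall i,\label{eq:capa}\\
u^j_i&\le s^{j-2}_i-a^{j-1}_i&&\forall i,\ \text{ only if $j$ is a closing layer.}\label{eq:capu}
\end{align}
A layer has at most $m(K+2)$ capacities. Each of them bounds one counter by a quantity that is determined by earlier layers. Let $Q$ be the polyhedron given by all of these constraints. The point $\hat\vex_0$ has all $\vez^j$ and all counters equal to zero, with $\vex$ and the $\ves^j$ given by (\ref{eq:link}).

The counters have the following roles. Motion towards inequality $i$ is recorded in the $v^j_{ik}$, which divide its slack into $K$ equal parts; part $k$ will have price $2^k$. Motion away from it is recorded in $u^j_i$. The counters $a^j_i$ and $e^j_i$ compare the slack with the progress of the layer, so that a closing layer can prevent small slacks from growing. The counter $f^j$ makes the sum of all counters proportional to the progress. Finally, $r^j$ serves only to make the projection onto $P$ surjective, and it will remain zero.

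\begin{lemma}\label{lem:projection}
The polyhedron $Q$ is pointed, contains $\hat\vex_0$, and its projection to $\vex$ is $P$.
\end{lemma}

\begin{proof}
Consider a direction that preserves the equations and changes no counter. It changes each $\vez^j$ by an element of $\ker(A)\cap\ker(B)$, so it is zero. Thus $Q$ is pointed. Since $\ved-B\vex_0\ge\ve0$, we have $\hat\vex_0\in Q$. By (\ref{eq:capv}), every point of $Q$ satisfies
\begin{align}\label{eq:slack}
s^j_i=s^{j-1}_i-\sum_kv^j_{ik}+u^j_i\ \ge\ u^j_i\ \ge\ 0 .
\end{align}
As $A\vex=\veb$ and $\ved-B\vex=\ves^T$, it follows that $\vex\in P$.

Conversely, given $\vex\in P$, set $\vez^1=\vex-\vex_0$, $v^1_{ik}=(B_i\vez^1)^+/K$, $u^1_i=(B_i\vez^1)^-$, and $a^1_i=0$. For large enough $r^1$, the values of $f^1$ and $e^1_i$ given by (\ref{eq:layer}) are nonnegative. Layer $1$ is ordinary, so its capacities hold. Setting all other layers to zero yields a point of $Q$.
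\eoproof
\end{proof}

It remains to choose the representation of $Q$. For a direction in the extended space, we mark the rate of change of a variable by a dot. We apply Lemma~\ref{lem:lex} to $Q$ with the following four functions:
\begin{align*}
N_1&=\text{the sum of $|\dot y|$ over all counters $y$},\\
N_2&=\textstyle\sum_j j\cdot(\text{the sum of $|\dot y|$ over the counters $y$ of layer $j$}),\\
N_3&=\textstyle\sum_{j,i,k}2^k|\dot v^j_{ik}|+\sum_{j,i}|\dot e^j_i|,\\
N_4&=\text{the sum of the absolute rates of change of the slacks of all capacities}.
\end{align*}
The first three put weights on the nonnegativity constraints, and the last puts weight $1$ on each capacity. Let $D$ bound the numbers of variables and constraints of $Q$, and let $U$ bound the absolute values of all matrix entries, objective coefficients, and weights. By Cramer's rule, the entries of a circuit of $Q$ are at most $(DU)^D$ in absolute value, so we may take $\Gamma=(DU)^{D+2}$.

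We let $\hat A$ be the matrix of the equations and $\hat B$ the matrix of the inequalities after the scaling of Lemma~\ref{lem:lex}. Both have the dimensions stated in Theorem~\ref{thm:main} and can be written down in polynomial time. The vectors $\ved$ and $\vex_0$ occur only on the right-hand side of (\ref{eq:link}).

We now describe the steepest-descent directions of this representation.

\begin{definition}[Moves]
Fix a point of $Q$. A \textit{move} of layer $j$ consists of rates of change for $\vez^j$ and the counters of layer $j$ such that
\begin{itemize}
\item the rates satisfy (\ref{eq:layer}) with $p(\dot\vez^j)=1$ and $\dot r^j=0$,
\item no counter decreases, and
\item no counter whose capacity is tight increases.
\end{itemize}
Its \textit{price} is $\sum_{i,k}2^k\dot v^j_{ik}$. A move is \textit{cheapest} if it has minimum price and $\dot e^j_i=0$ for all $i$ with $a^j_i<s^{j-1}_i$. A layer that has no move is \textit{exhausted}.
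\end{definition}

We regard a move as a direction in the extended space by keeping the other layers fixed and adjusting $\vex$ and the slacks through (\ref{eq:link}). The first layer that is not exhausted, if there is one, is called \textit{active}. A point of $Q$ is \textit{regular} if all $r^j$ are zero and all layers after the active one are zero. In particular, $\hat\vex_0$ is regular.

\begin{lemma}\label{lem:dynamics}
Consider a regular point of $Q$ with active layer $J$.
\begin{enumerate}[(a)]
\item A step along a move of layer $J$ stays in $Q$ exactly as long as the capacities of layer $J$ hold. After such a step, layers $1,\dots,J-1$ are still exhausted and the point is regular.
\item Every steepest-descent direction with progress $1$ is a cheapest move of layer $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The step preserves the equations and the nonnegativity of the counters. It changes neither the earlier layers nor their capacities, so these layers remain feasible and exhausted. The later layers remain zero. Their capacities therefore reduce to $\ves^J\ge\ve0$ and, if $J+1$ is a closing layer, to $a^J_i\le s^{J-1}_i$. Both follow from the capacities of layer $J$; see (\ref{eq:slack}). The active layer of the new point, if any, has index at least $J$, so the point is regular.

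(b) By (a), all moves of layer $J$ are strictly feasible. We go through the priorities of Lemma~\ref{lem:lex} in order. Take any strictly feasible direction with progress $1$ and write $p_j=p(\dot\vez^j)$, so that $\sum_jp_j=1$. Set $\Lambda=\lambda+12m\lambda$. By (\ref{eq:layer}), the rates of the counters of layer $j$ add up to $\Lambda(p_j+\dot r^j)+\dot r^j$. Since $r^j=0$, we have $\dot r^j\ge0$, and hence
\begin{align*}
N_1\ \ge\ \Lambda+(\Lambda+1)\sum_j\dot r^j\ \ge\ \Lambda .
\end{align*}
We have $N_1=\Lambda$ if and only if no counter decreases and all $\dot r^j$ are zero. Moves have these properties, so a steepest-descent direction has them as well.

For any direction with these properties, all $p_j$ are nonnegative and $N_2=\Lambda\sum_jjp_j$. If $p_j=0$, then no counter of layer $j$ changes, and so $\dot\vez^j=\ve0$. Consider the first layer $j$ with $p_j>0$. The bounds in its capacities do not change, so its rates divided by $p_j$ form a move. Thus $j\ge J$. It follows that $N_2\ge\Lambda J$, with equality exactly for the moves of layer $J$.

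A steepest-descent direction is therefore a move of layer $J$ that minimizes $N_3$, which is the price plus $\sum_i\dot e^J_i$. In a move, the only equation that involves $\dot a^J_i$ or $\dot e^J_i$ is $\dot a^J_i+\dot e^J_i=12\lambda$. The price and each $\dot e^J_i$ are thus minimized separately, and the move is cheapest.
\eoproof
\end{proof}

\section{Number of Steps}\label{sec:steps}

By Lemma~\ref{lem:dynamics}, steepest descent from $\hat\vex_0$ works through the layers in order. Each step makes a new capacity of the active layer tight. That capacity stays tight, because its bound is fixed and its counter never decreases. Consequently,
\begin{align}\label{eq:count}
\text{each layer is active for at most $m(K+2)$ steps.}
\end{align}

Until the proof of Theorem~\ref{thm:main}(iii), we assume that $LP$ is bounded. Then all steps have finite length, and after at most $Tm(K+2)$ steps every layer is exhausted. Using the final values of the variables, we write $\vex_j=\vex_0+\vez^1+\dots+\vez^j$ for the point of $P$ reached at the end of layer $j$. Its slack is $\ves^j$, and we denote its gap by $\gamma_j$. Our goal is to show that $\gamma_T=0$.

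We record three facts. First, every move satisfies $\|B\dot\vez^j\|_1\le\lambda$. Thus
\begin{align}\label{eq:drift}
|s^{j'}_i-s^j_i|\le\lambda(\gamma_j-\gamma_{j'})\qquad\text{for } j\le j'.
\end{align}
Second, a cheapest move increases $e^j_i$ only when $a^j_i$ is at its capacity. So at the end of layer $j$,
\begin{align}\label{eq:gauge}
s^{j-1}_i-a^j_i=\big(s^{j-1}_i-12\lambda(\gamma_{j-1}-\gamma_j)\big)^+ .
\end{align}

Third, improving circuits of $P$ give rise to moves. At a given point and for a given layer, let $k_i$ be the least $k$ for which capacity (\ref{eq:capv}) is not tight. If there is none, we set $k_i=K$ and call $i$ \textit{full}.

\begin{lemma}\label{lem:move}
Let $\veg$ be a nonempty sum of positive multiples of improving circuits of $P$. Suppose that $B_i\veg\le0$ for all full $i$ and, in a closing layer, that $B_i\veg\ge0$ whenever (\ref{eq:capu}) is tight. Then the layer has a move of price $\sum_i2^{k_i}(B_i\veg)^+/p(\veg)$.
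\end{lemma}

\begin{proof}
Scale $\veg$ so that $p(\veg)=1$, and omit the index of the layer. Set $\dot\vez=\veg$, $\dot u_i=(B_i\veg)^-$, and $\dot e_i=12\lambda$. For each $i$ that is not full, set $\dot v_{ik_i}=(B_i\veg)^+$. Finally, set $\dot f=\lambda-\|B\veg\|_1$, which is nonnegative by (\ref{eq:imbalance}). All other rates are zero.
\eoproof
\end{proof}

\subsection{Progress within a Layer}\label{sec:progress}

A layer cannot undo its steps, so it may be exhausted far from an optimal solution. The growing prices ensure that it first closes a constant fraction of the gap, regardless of the sizes of the slacks.

\begin{lemma}\label{lem:progress}
If layer $j$ is ordinary, then $\gamma_j\le\frac56\gamma_{j-1}$.
\end{lemma}

\begin{proof}
Write $\gamma=\gamma_{j-1}$ and $\ves=\ves^{j-1}$. We may assume $\gamma>0$. Let $\vex^*$ be optimal, write $\vex^*-\vex_{j-1}$ as a conformal sum, and let $\veg_1,\dots,\veg_q$ be its improving terms. Then
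\begin{align}\label{eq:terms}
\sum_tp(\veg_t)\ge\gamma\qquad\text{and}\qquad\sum_t(B_i\veg_t)^+\le s_i\quad\forall i .
\end{align}
We follow the layer from the moment at which all earlier layers are exhausted, using the potential
\begin{align*}
\Phi=\lambda\gamma+K\sum_{i,k}2^kv^j_{ik}.
\end{align*}
It starts at $\lambda\gamma$ and never decreases. Since $v^j_{ik}=s_i/K$ for all $k<k_i$, we always have
\begin{align}\label{eq:potential}
\Phi\ \ge\ \lambda\gamma+\sum_i(2^{k_i}-1)s_i .
\end{align}

We claim that whenever $\Phi\le2^{2\ell}\lambda\gamma$, the layer has a move of price at most $2\Phi/\gamma$. Indeed, in this case (\ref{eq:potential}) gives
\begin{align*}
\sum_{i\text{ full}}s_i\ \le\ \frac{2^{2\ell}\lambda\gamma}{2^{4\ell}-1}\ \le\ \frac{2\lambda\gamma}{2^{2\ell}}\ \le\ \frac{\gamma}{18\lambda}.
\end{align*}
Discard each $\veg_t$ that has $B_i\veg_t>0$ for some full $i$. By (\ref{eq:imbalance}) and (\ref{eq:terms}), the discarded terms have total progress at most $\kappa\sum_{i\text{ full}}s_i\le\gamma/2$. The sum $\veg$ of the remaining terms thus has $p(\veg)\ge\gamma/2$. It also satisfies $(B_i\veg)^+\le s_i$ and $\|B\veg\|_1\le\lambda p(\veg)$. Lemma~\ref{lem:move} provides a move of price
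\begin{align*}
\frac{\sum_i2^{k_i}(B_i\veg)^+}{p(\veg)}\ \le\ \frac{\sum_i(2^{k_i}-1)s_i+\|B\veg\|_1}{p(\veg)}\ \le\ \frac{2(\Phi-\lambda\gamma)}{\gamma}+\lambda\ \le\ \frac{2\Phi}{\gamma},
\end{align*}
which proves the claim.

In particular, the layer is not exhausted until $\Phi$ exceeds $2^{2\ell}\lambda\gamma$. Let $\tau=p(\vez^j)$ denote the progress made in the layer so far. During a step, $d\Phi/d\tau$ equals $K$ times the price of a cheapest move at the start of the step. As $\Phi$ does not decrease, the claim yields $d\Phi/d\tau\le2K\Phi/\gamma$ for as long as $\Phi\le2^{2\ell}\lambda\gamma$. When $\Phi$ reaches this threshold, we therefore have $\exp(2K\tau/\gamma)\ge2^{2\ell}$. Since $K=4\ell$, this gives $\tau\ge\gamma\ln(2)/4>\gamma/6$.
\eoproof
\end{proof}

\subsection{Exact Termination}\label{sec:termination}

Linear convergence does not imply termination, and for real right-hand sides there is no accuracy at which one could stop. This is the purpose of the closing layers. We call inequality $i$ of $P$ \textit{remote} at $\vex_j$ if
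\begin{align*}
s^j_i\ge14\lambda\gamma_j .
\end{align*}
By (\ref{eq:drift}), an inequality that is remote at $\vex_j$ is remote at all later points $\vex_{j'}$.

\begin{lemma}\label{lem:remote}
Let $j<T$ be a multiple of $R$, and suppose that $\gamma_{j+R}>0$. Then some inequality is remote at $\vex_{j+R}$ but not at $\vex_j$.
\end{lemma}

\begin{proof}
Let $I$ be the set of inequalities that are not remote at $\vex_j$. Among the layers $j+1,\dots,j+R$, only $j+2$ is a closing layer. Set $\tau=\gamma_j-\gamma_{j+1}$. By Lemma~\ref{lem:progress} and $(5/6)^4<1/2$,
\begin{align}\label{eq:round}
\frac{\gamma_j}6\le\tau\le\gamma_j\qquad\text{and}\qquad\gamma_{j+R}\le\Big(\frac56\Big)^{8\ell}\gamma_{j+2}\le\frac{\gamma_{j+2}}{36\lambda^2}.
\end{align}

Suppose first that $s^j_i>12\lambda\tau$ for some $i\in I$. Then $s^j_i>2\lambda\gamma_j$, and (\ref{eq:drift}) and (\ref{eq:round}) give $s^{j+R}_i\ge\lambda\gamma_j\ge14\lambda\gamma_{j+R}$. So $i$ is remote at $\vex_{j+R}$.

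We may now assume that $s^j_i\le12\lambda\tau$ for all $i\in I$. Consider the closing layer $j+2$ once it is exhausted. By (\ref{eq:gauge}), the bound on $u^{j+2}_i$ in (\ref{eq:capu}) is $(s^j_i-12\lambda\tau)^+$. By (\ref{eq:layer}), the counters $u^{j+2}_i$ and $v^{j+2}_{ik}$ add up to at most $\lambda\gamma_j$. We distinguish two kinds of inequalities.
\begin{itemize}
\item Let $i\notin I$. Then the bound on $u^{j+2}_i$ is at least $2\lambda\gamma_j$, and $s^{j+1}_i\ge13\lambda\gamma_j$ by (\ref{eq:drift}). Hence (\ref{eq:capu}) is not tight and $i$ is not full.
\item Let $i\in I$. Then $u^{j+2}_i=0$. If $i$ is full, the equation in (\ref{eq:slack}) gives $s^{j+2}_i=0$, and so $B_i(\vex_{j+R}-\vex_{j+2})\le0$.
\end{itemize}

Write $\vex_{j+R}-\vex_{j+2}$ as a conformal sum, and let $\veg$ be any improving term. The two cases show that $B_i\veg\le0$ for all full $i$, and that (\ref{eq:capu}) is tight only for $i\in I$. Since the layer has no move, Lemma~\ref{lem:move} implies that $B_i\veg<0$ for some $i\in I$. By (\ref{eq:imbalance}), we obtain $p(\veg)\le\kappa\sum_{i\in I}(B_i\veg)^-$. Summing over the improving terms yields
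\begin{align*}
\frac{\gamma_{j+2}}2\ \le\ \gamma_{j+2}-\gamma_{j+R}\ \le\ \kappa\sum_{i\in I}\big(s^{j+R}_i-s^{j+2}_i\big)^+\ \le\ \kappa\sum_{i\in I}s^{j+R}_i .
\end{align*}
Some $i\in I$ therefore has $s^{j+R}_i\ge\gamma_{j+2}/(2\lambda)$. By (\ref{eq:round}), this is at least $18\lambda\gamma_{j+R}$, so $i$ is remote at $\vex_{j+R}$.
\eoproof
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
The statements about the construction and the projection were shown in Section~\ref{sec:formulation}.

(i) Suppose that $\gamma_T>0$. Applying Lemma~\ref{lem:remote} for $j=0,R,\dots,(m-1)R$ shows that all $m$ inequalities are remote at $\vex_T$. As $\vex_T$ is not optimal, there is an improving circuit $\veg$ of $P$ that is strictly feasible at $\vex_T$. A maximal step $\alpha\veg$ in $P$ is finite and ends at some inequality $i$. By (\ref{eq:imbalance}),
\begin{align*}
s^T_i=\alpha B_i\veg\le\kappa\,p(\alpha\veg)\le\kappa\gamma_T<14\lambda\gamma_T ,
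\end{align*}
which is a contradiction. Hence $\gamma_T=0$. Since $Q$ projects onto $P$, the point reached in $Q$ is optimal. By (\ref{eq:count}) and $\ell\ge3$, the number of steps is at most $m^2(8\ell+2)(4\ell+2)\le41m^2\ell^2$.

(ii) Within $8tm(4\ell+2)\le38m\ell t$ steps, the scheme has either terminated or exhausted the first $8t$ layers. At least $4t$ of these layers are ordinary, so Lemma~\ref{lem:progress} gives the claim.

(iii) If $LP$ is unbounded, a conformal sum for an improving ray of $P$ contains an improving circuit $\veg$ with $B\veg\le\ve0$. By Lemma~\ref{lem:move}, layer $1$ always has a move of price zero. It thus stays active, and no cheapest move increases any $v^1_{ik}$. By Lemma~\ref{lem:dynamics}, each step of finite length makes one of the $m$ capacities (\ref{eq:capa}) of layer $1$ tight. There are at most $m$ such steps.
\eoproof
\end{proof}

Unlike the circuit imbalance $\kappa_0$ in \cite{dknv,env}, our parameter $\kappa$ involves the objective. A standard preprocessing step removes this dependence.

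\begin{corollary}
In the setting of Theorem~\ref{thm:main}, one can compute in polynomial time an integer objective $\bar\vecc$ that has the same optimal solutions as $\vecc$ for all right-hand sides, together with an imbalance bound for $(A,B,\bar\vecc)$ whose encoding length is polynomial in that of $A$ and $B$. For $\bar\vecc$, both the size of the matrices of $Q$ and the number of steps are polynomial in the encoding length of $A$ and $B$ alone.
\end{corollary}

\begin{proof}
Given $\vecc$ and a positive integer $N$, the algorithm of Frank and Tardos \cite{ft} finds in polynomial time an integer $\bar\vecc$ with $\|\bar\vecc\|_\infty\le2^{4n^3}N^{n(n+2)}$ such that $\bar\vecc^T\veg$ and $\vecc^T\veg$ have the same sign for all integer $\veg$ with $\|\veg\|_1<N$. Use Hadamard's inequality to choose $N$ larger than the $1$-norm of every circuit. Then both objectives have the same improving circuits. A point is optimal exactly when no improving circuit is strictly feasible at it, so they also have the same optimal solutions. Hadamard's inequality for $A$, $B$, and $\bar\vecc^T$ gives the imbalance bound.
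\eoproof
\end{proof}

\subsection{Consequences for an Implementation}\label{sec:discussion}

Theorem~\ref{thm:main} applies directly to the algorithm of \cite{bv} in exact arithmetic. Its dynamic model is built once from $\hat A$, $\hat B$, and $\vecc$, and afterwards only variable bounds change. It does not matter whether the solver returns a vertex or another optimal solution of the model.

The multipliers from Lemma~\ref{lem:lex} have polynomial encoding length, but they are far too large for floating-point arithmetic. They can be avoided if one is willing to update costs as well as bounds. The proofs in this section use only that each step is a maximal step along a cheapest move of the active layer. Such a move is obtained from the program
\begin{align*}
\min\ &\textstyle\sum_i2^{k_i}v_i\\
\text{s.t.}\ &A\vez=\ve0,\quad B\vez=\ve v-\ve u,\quad\vecc^T\vez=-1\\
&\textstyle\sum_i(u_i+v_i)\le\lambda\\
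&v_i=0\ \text{ if $i$ is full},\quad u_i=0\ \text{ if (\ref{eq:capu}) is present and tight}\\
&\ve u,\ve v\ge\ve0,
\end{align*}
which is infeasible exactly when the layer is exhausted. It has essentially the size of the dynamic model for $P$ itself, and its new coefficients have $O(\log(m\kappa))$ bits. We have not tested either version computationally.

Three questions remain open. First, our bounds count augmentations. Each direction is still found by solving a linear program, and we have no polynomial bound on the total number of warm-started simplex pivots. Second, the formulation is tailored to $\vecc$, because the objective is what keeps the counters from decreasing. We do not know whether one extended formulation of polynomial size can serve all objectives. Third, in view of the strongly polynomial circuit walks of \cite{n}, it is natural to ask whether the dependence on $\kappa$ can be removed altogether.

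\begin{thebibliography}{99}

\bibitem{aap} B.~Awerbuch, Y.~Azar, and S.~Plotkin. Throughput-competitive on-line routing. In \textit{Proceedings of the 34th IEEE Symposium on Foundations of Computer Science}, 1993.

\bibitem{bs} A.~E.~Black and R.~Steiner. Finding short paths on simple polytopes. arXiv:2603.05482, 2026.

\bibitem{bfh} S.~Borgwardt, E.~Finhold, and R.~Hemmecke. On the circuit diameter of dual transportation polyhedra. \textit{SIAM Journal on Discrete Mathematics}, 29(1), 2015.

\bibitem{bv} S.~Borgwardt and C.~Viss. An implementation of steepest-descent augmentation for linear programs. arXiv:1911.08636, 2019.

\bibitem{bv-model} S.~Borgwardt and C.~Viss. A polyhedral model for enumeration and optimization over the set of circuits. arXiv:1811.00444, 2018.

\bibitem{dkk} D.~Dadush, S.~Kober, and Z.~K.~Koh. On circuit diameter and straight line complexity. arXiv:2602.05699, 2026.

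\bibitem{dknv} D.~Dadush, Z.~K.~Koh, B.~Natura, and L.~A.~V\'egh. On circuit diameter bounds via circuit imbalances. \textit{Mathematical Programming}, 206, 2024. arXiv:2111.07913.

\bibitem{dhl} J.~A.~De~Loera, R.~Hemmecke, and J.~Lee. On augmentation algorithms for linear and integer-linear programming: From Edmonds--Karp to Bland and beyond. \textit{SIAM Journal on Optimization}, 25(4), 2015.

\bibitem{dks} J.~A.~De~Loera, S.~Kafer, and L.~Sanit\`a. Pivot rules for circuit-augmentation algorithms in linear optimization. \textit{SIAM Journal on Optimization}, 32(3), 2022.

\bibitem{d} E.~A.~Dinic. Algorithm for solution of a problem of maximum flow in a network with power estimation. \textit{Soviet Mathematics Doklady}, 11, 1970.

\bibitem{env} F.~Ekbatani, B.~Natura, and L.~A.~V\'egh. Circuit imbalance measures and linear programming. In \textit{Surveys in Combinatorics 2022}. arXiv:2108.03616.

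\bibitem{ft} A.~Frank and \'E.~Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \textit{Combinatorica}, 7(1), 1987.

\bibitem{gk} N.~Garg and J.~K\"onemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. \textit{SIAM Journal on Computing}, 37(2), 2007.

\bibitem{kk} V.~Kaibel and K.~Kukharenko. Rock extensions with linear diameters. \textit{SIAM Journal on Discrete Mathematics}, 38(4), 2024.

\bibitem{ltf} Y.~Li, J.~Tang, and C.~Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.

\bibitem{ms} S.~T.~McCormick and A.~Shioura. Minimum ratio canceling is oracle polynomial for linear programming, but not strongly polynomial, even for networks. \textit{Operations Research Letters}, 27(5), 2000.

\bibitem{n} B.~Natura. Circuit diameter of polyhedra is strongly polynomial. arXiv:2602.06958, 2026.

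\bibitem{r} R.~T.~Rockafellar. The elementary vectors of a subspace of $\R^N$. In \textit{Combinatorial Mathematics and its Applications}. University of North Carolina Press, 1969.

\bibitem{t} \'E.~Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. \textit{Operations Research}, 34(2), 1986.

\end{thebibliography}

\end{document}
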